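# Models, Bounds and Complexity for Guillotine Cutting with Few Item Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-dimensional guillotine cutting when the number of item types is fixed and all sizes and demands are written in binary. Two-stage (level) problems are then polynomially solvable, by a theorem of Goemans and Rothvoss. We prove that a third stage destroys this property: with the direction of the first cuts prescribed, deciding whether an order can be cut from one sheet in three stages is NP-complete for two item types. For three item types, finding a pattern of minimum waste is NP-hard, both with any limit of three or more stages and with no limit. In these cases, unless P = NP, no polynomial algorithm computes the Gilmore–Gomory bound or uses at most $OPT+O(OPT^{1-\varepsilon})$ sheets. Unless P = NP, neither number of item types can be lowered. We also give an integer linear model of polynomial size for every fixed number of stages.

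## 1 Introduction

An instance of a two-dimensional cutting problem consists of a *sheet* size $W\times H$ and of $d$ *item types*. Type $j$ has width $w_j$ and height $h_j$, and items keep their orientation. In a *$k$-stage pattern*, horizontal edge-to-edge cuts first divide the sheet into *levels*. Vertical cuts then divide each level into *stacks*, and the directions continue to alternate for $k$ stages. Each final piece contains at most one item, which may be trimmed from the surrounding waste. In a three-stage pattern, therefore, a stack holds items that are no wider than the stack and whose heights add up to at most the height of the level. Level heights are arbitrary. We write $k=\infty$ for *guillotine* patterns, in which the number of stages is unlimited.

Three problems are associated with each $k$:

- the *cutting stock problem* CS($k$) asks for the minimum number of sheets from which $b_j$ copies of each type $j$ can be cut;
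- the *strip problem* SP($k$) asks for the minimum height of a single sheet of width $W$ that meets the same demands;
- the *knapsack problem* KP($k$) asks for a single pattern of maximum profit, when type $j$ has profit $\pi_j\ge 0$ and may be used any number of times. For $\pi_j=w_jh_j$ this amounts to minimizing the waste.

Multistage cutting goes back to Gilmore and Gomory [4, 5], and we refer to Iori, de Lima, Martello, Miyazawa and Monaci [9] for a survey. If pattern $p$ contains $a_{jp}$ items of type $j$, the *Gilmore–Gomory bound* for CS($k$) is

$$L(b)=\min\Big\{\sum_p x_p:\ \sum_p a_{jp}x_p\ge b_j\ \ (j=1,\dots,d),\ \ x\ge0\Big\},\tag{1}$$

and KP($k$) is its pricing problem.

Lodi, Martello and Vigo [10] showed that the case $k=2$, level packing, admits compact models and quickly computable bounds. Their starting point is that a level takes its height from one of its items. Models for three stages were later given by Puchinger and Raidl [14], and an industrial three-stage problem was solved by Vanderbeck [16]. The models in [10, 14] list the items individually, whereas orders often consist of many copies of a few types. We ask how far beyond level packing such orders remain tractable.

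In one dimension, cutting stock is polynomial for every fixed $d$ (Goemans and Rothvoss [6]). In two dimensions, polynomial algorithms are known for guillotine pallet loading (Tarnowski, Terno and Scheithauer [15]) and for guillotine knapsack problems with two kinds of rectangles (Arslanov, Ashigaliev and Ismail [1]). The usual hardness proofs start from one-dimensional problems and need an unbounded number of types. Pak and Yang [13] proved that tiling with a fixed set of at most $10^6$ rectangles is NP-complete, but their instances are encoded in the boundary of a non-rectangular region. We know of no published hardness result for CS($k$) or KP($k$) with a bounded number of types.

We show that tractability ends with the second stage. Section 2 gives polynomial-size models for every fixed $k$, and derives from [6] that the level problems are polynomial for fixed $d$. Section 3 proves our first main result: deciding whether one sheet suffices in CS(3) is NP-complete for $d=2$. Section 4 deals with the bound (1) for $3\le k\le\infty$. It is polynomially computable for $d=2$, and our second main result implies that it is NP-hard, under Turing reductions, for $d=3$. Variants and the one remaining open case are discussed in Section 5.

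Throughout, all numbers are encoded in binary, and solutions are described with multiplicities. Sizes are positive integers. Where a construction uses rational sizes, widths and heights are understood to be scaled to integers.

## 2 Mathematical Models

A model with one variable per item is not polynomial in the length of a binary demand vector. We avoid this by letting one variable stand for $2^e$ identical pieces. The bound on the number of different pieces comes from the exchange argument of Eisenbrand and Shmonin [2].

Let $\Delta=WH\sum_jb_j$, $\kappa=\lceil\log_2(\Delta+1)\rceil$ and $s=(d+1)\kappa$. Take a rooted tree of depth $k+1$ in which each internal node has $s$ children with *multiplier* $2^e$, for each $e=0,\dots,\kappa-1$. The children of the root, forming the set $\mathcal S$, represent sheets. Their children represent levels, and so on down to the set $\mathcal F$ of leaves. Let $\mu_v$ be the multiplier of node $v$, let $\bar\mu_v$ be the product of the multipliers on the path from the root to $v$, and let $c(v)$ be the set of children of $v$.

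Variables $x_v,y_v\ge0$ give the width and height of piece $v$. Binary variables $q_v$ and $z_{vj}$ indicate, respectively, that sheet $v$ is used and that leaf $v$ holds an item of type $j$. The model is

$$\min\ \sum_{v\in\mathcal S}\mu_vq_v\tag{2}$$

subject to

$$x_v=Wq_v,\qquad y_v=Hq_v\qquad(v\in\mathcal S)\tag{3}$$

$$\sum_{u\in c(v)}\mu_uy_u\le y_v,\qquad x_u\le x_v\ \ (u\in c(v))\qquad(v\text{ cut horizontally})\tag{4}$$

$$\sum_{u\in c(v)}\mu_ux_u\le x_v,\qquad y_u\le y_v\ \ (u\in c(v))\qquad(v\text{ cut vertically})\tag{5}$$

$$\sum_jz_{vj}\le1,\qquad\sum_jw_jz_{vj}\le x_v,\qquad\sum_jh_jz_{vj}\le y_v\qquad(v\in\mathcal F)\tag{6}$$

$$\sum_{v\in\mathcal F}\bar\mu_vz_{vj}\ge b_j\qquad(j=1,\dots,d).\tag{7}$$

**Theorem 1** *For every fixed finite $k$, (2)–(7) is a model of CS($k$) of polynomial size. The decision versions of CS($k$), SP($k$) and KP($k$) belong to NP.*

**Proof** The tree has $O((s\kappa)^{k+1})$ nodes, and each feasible solution describes a cutting plan.

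Conversely, take an optimal plan with integer cut positions and process it from the top. Describe each child of the current piece by a vector in $\mathbb Z_+^{d+1}$, consisting of its thickness (1 for a sheet) and its item counts. Children with equal vectors can be made identical.

The vectors of all children add up to at most $\Delta$ in each coordinate. If more than $s$ different vectors occur, two different subsets of them therefore have the same sum. After their common members are deleted, these subsets are disjoint and nonempty. Replace the first subset by the second as often as possible. The total is unchanged and one vector disappears.

We may thus assume that at most $s$ different children occur, each at most $\Delta$ times. Writing these multiplicities in binary places the children in the tree, and we continue with each of them. The variables of unused nodes are set to zero.

The tree of a single sheet is, in the same way, a polynomial certificate for SP($k$) and KP($k$). □

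### 2.1 Level Problems

We use the following result.

*Goemans and Rothvoss [6]. Given rational polytopes $P$ and $Q$ in fixed dimension, one can find in polynomial time a nonnegative integer combination of integer points of $P$ that lies in $Q$, or decide that there is none.*

We also use the fact that a polynomial algorithm for the pricing problem yields an optimal basic solution of (1) in polynomial time (Grötschel, Lovász and Schrijver [7, Chapter 6]).

**Theorem 2** *For every fixed $d$, problems CS(2), SP(2) and KP(2) can be solved, and the two-stage bound (1) can be computed, in polynomial time.*

**Proof** Let $h_1\ge\dots\ge h_d$. As in [10], each level may be given the height of its tallest item. Let $P$ consist of the nonnegative vectors $(a,\ell,n,z)\in\mathbb R^{3d+1}$ with

$$\sum_i\ell_i\le1,\qquad a_j\le W\sum_{i\le j}\ell_i\ \ (j=1,\dots,d),\qquad\sum_jw_ja_j\le W,\qquad z\le1,\qquad\sum_ih_in_i\le Hz.$$

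In an integer point of $P$, the pair $(a,\ell)$ describes at most one level and its items. The pair $(n,z)$ describes at most one sheet, divided into $n_i$ levels of height $h_i$ for each $i$. Hence $m$ sheets suffice if and only if some sum of integer points of $P$ satisfies $a=b$, $n=\ell$ and $z\le m$. These conditions, with nonnegativity and the valid bounds $n_i\le mH$, define $Q$.

Binary search on $m$ solves CS(2), and binary search on $H$ with $m=1$ solves SP(2). For KP(2), take $m=1$ and replace $a=b$ by $a_j\le WH$ and a lower bound on $\sum_j\pi_ja_j$. □

## 3 Three Stages and Two Item Types

With three stages, a level can have exponentially many useful heights. Its yield is the product of the number of stacks and the number of items per stack, and both factors are unknown. Two item types are enough to turn this product into a hard equation.

**Theorem 3** *Deciding whether given demands for two item types can be cut from one sheet by a three-stage pattern, with horizontal first cuts, is NP-complete.*

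The reduction starts from the following result.

*Manders and Adleman [11]. Given positive integers $\alpha,\beta,\gamma$, it is NP-complete to decide whether some integer $x$ satisfies*

$$x^2\equiv\alpha\pmod\beta,\qquad0\le x\le\gamma.\tag{8}$$

We reduce $\alpha$ so that $0\le\alpha<\beta$. We may then assume $\alpha\le\gamma^2$, since otherwise (8) has no solution. The proof has three steps, leading from (8) to a bilinear equation, then to a problem on partitions, and finally to cutting.

### 3.1 A Bilinear Equation

Define

$$Q=5(\gamma+1)^2,\qquad B=Q(\gamma+1)-1,\qquad A=Q^2\beta,\qquad D=B^2-Q^2\alpha.$$

Note that $D>0$ and $D\equiv1\pmod Q$.

**Lemma 1** *Problem (8) is solvable if and only if there are nonnegative integers $u,r,y$ with*

$$ur+Ay=D,\qquad r\equiv-1\pmod Q.\tag{9}$$

**Proof** Given $x$, take $u=B-Qx$, $r=B+Qx$ and $y=(x^2-\alpha)/\beta$.

Conversely, (9) implies $u\equiv-1\pmod Q$. Write $u=Qi-1$ and $r=Qj-1$ with $i,j\ge1$. Reading (9) modulo $Q^2$ gives $i+j\equiv2(\gamma+1)\pmod Q$. Moreover $Q^2ij/4\le ur\le B^2$, so $ij<4(\gamma+1)^2$ and $i+j\le ij+1<Q$. Hence $i+j=2(\gamma+1)$.

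Let $x=|j-\gamma-1|$. Then $x\le\gamma$ and $ur=B^2-Q^2x^2$, so (9) becomes $x^2=\alpha+\beta y$. □

### 3.2 Partitions of the Height

The intermediate problem is the following.

**Problem PARTS** Given a rational $\theta\in(0,1)$ and positive integers $M,N,C$, decide whether there are finitely many integers $m_l\ge1$ and $t_l\ge0$ such that

$$\sum_lm_l=M,\qquad\sum_l\lfloor\theta m_l\rfloor\ge N,\qquad\sum_lt_lm_l=C.\tag{10}$$

**Lemma 2** *PARTS is NP-hard.*

**Proof** Let $G=2QD+1$, so that $G\equiv1\pmod Q$ and $G>(Q+2)D$. On integer pairs $v=(m,n)$ define two linear forms, which together determine $v$:

$$\rho(v)=An-m,\qquad\lambda(v)=Qn-G\rho(v)=Gm-(GA-Q)n.$$

The pairs with $\rho=0$ are the integer multiples of $\delta=(A,1)$, and $\lambda(\delta)=Q$.

A pair with $\lambda=1$ has $\rho\equiv-1\pmod Q$. Conversely, for every positive $r\equiv-1\pmod Q$ there is a pair $z_r$ with $\rho(z_r)=r$ and $\lambda(z_r)=1$, namely $n=(Gr+1)/Q$ and $m=An-r$. It satisfies $m>n>0$. Its ratio $n/m=(G-1/m)/(GA-Q)$ exceeds $1/A$ and increases with $r$.

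Put $r_0=Q-1$ and $r_1=2QD-1$, so that $r_1>2D$. The instance is defined as follows:

- $\theta$ is the ratio $n/m$ of $z_{r_1}$;
- $(M,N)=\delta+z_{r_0}+z_{r_1}$;
- $C=An^*-D$, where $n^*=\lceil G(D+1)/Q\rceil$.

Every integer pair with first coordinate $C$ has the form $v_y=(C,n^*-y)$, and

$$\rho(v_y)=D-Ay,\qquad\lambda(v_y)=\lambda(v_0)+(GA-Q)y,\qquad G\le\lambda(v_0)<G+Q<GA-Q.\tag{11}$$

We show that (9) and (10) are equivalent.

Suppose that $(u,r,y)$ solves (9). Then $u\ge1$, so $u\le D$ and $r_0\le r\le D$. With $r'=r_0+r_1-r$ we have $r_0\le r'\le r_1$ and $(M,N)=\delta+z_r+z_{r'}$. Each of these three pairs has $n\le\theta m$, so their first coordinates satisfy the first two conditions of (10). The pair $v_y-uz_r$ has $\rho=0$, so it equals $t\delta$ for an integer $t$. Since $Qt=\lambda(v_y)-u\ge G-D>0$, the first coordinate of $v_y=t\delta+uz_r$ gives the third condition.

Now suppose that (10) holds. Choose integers $n_l$ with $0\le n_l\le\theta m_l$ and sum $N$, and call the pairs $p_l=(m_l,n_l)$ the *parts*. From $\lambda(z_{r_1})=1$ we get $G-(GA-Q)\theta>0$, so every part has $\lambda\ge1$. These values add up to $\lambda(M,N)=Q+2$. A part with $\rho<0$ would have $\lambda\ge G>Q+2$. Hence every part has $\rho\ge0$.

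Write $\sum_lt_lp_l=v_y$. As $\lambda(v_y)\ge0$, (11) gives $y\ge0$, and therefore

$$\sum_lt_l\rho(p_l)=D-Ay\le D,\qquad\sum_lt_l\lambda(p_l)\ge G.\tag{12}$$

The coefficients $t_l$ of the parts with $\rho\ge1$ add up to at most $D$. These parts contribute at most $(Q+2)D<G$ to the second sum. So some part has $\rho=0$, and it must be $\delta$ itself, because $2Q>Q+2$.

The other parts have $\lambda$-values with sum 2 and $\rho$-values with sum $r_0+r_1>2D$. If there is only one of them, its coefficient is zero by (12). Then $D=Ay$, which is impossible modulo $Q$. Hence there are two, each with $\lambda=1$. One has $\rho>D$ and coefficient zero. If the other has coefficient $u$ and $\rho$-value $r$, then (12) gives (9). □

### 3.3 The Cutting Instance

**Proof of Theorem 3** Membership in NP follows from Theorem 1. Given an instance of PARTS, let

$$g=2C+1,\qquad E=gM+2C,\qquad\Omega=CM+C+1,\qquad\eta=\frac1{2\Omega+2}.$$

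The sheet has width $W=2\Omega+1-\eta g$ and height $H=M$. The items are as follows.

| type | width | height | demand |
|---|---|---|---|
| 1 | $2$ | $1$ | $b_1=(\Omega-C)M-C=\Omega(M-1)+1$ |
| 2 | $1-\eta$ | $1/(E+\theta)$ | $b_2=E^2+gN$ |

A stack of integer height $m$ has room for exactly $Em+\lfloor\theta m\rfloor$ items of type 2.

Suppose that (10) holds. For each $l$, form a level of height $m_l$ with $\Omega-C-t_l\ge0$ full stacks of type 1 and $g+2t_l$ full stacks of type 2. Its width is $2\Omega+1-\eta(g+2t_l)\le W$. The levels contain exactly $b_1$ items of type 1, and

$$\sum_l(g+2t_l)(Em_l+\lfloor\theta m_l\rfloor)=E^2+g\sum_l\lfloor\theta m_l\rfloor+2\sum_lt_l\lfloor\theta m_l\rfloor\tag{13}$$

items of type 2. The latter number is at least $b_2$.

Conversely, take a feasible pattern and delete any surplus items of type 1. Call a nonempty stack *wide* if it contains an item of type 1, and *narrow* otherwise. Let level $l$ have $f_l$ wide and $g_l$ narrow stacks, and let $m_l$ be its height rounded down. We have

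$$2f_l+(1-\eta)g_l\le W<2\Omega+1=(1-\eta)(2\Omega+2).$$

Hence $2f_l+g_l\le2\Omega+1$. If equality holds, then $g_l$ is odd and $g_l\ge g$.

In particular $f_l\le\Omega$, so $b_1\le\Omega\sum_lm_l$. This forces $\sum_lm_l=M$. Consequently every level has the integer height $m_l\ge1$.

Consider the nonnegative integers

$$z=\sum_lf_lm_l-b_1,\qquad s=\sum_lm_l(2\Omega+1-2f_l-g_l).$$

Here $z$ is the total height in wide stacks that is not occupied by type 1. The total height of the narrow stacks is

$$\sum_lg_lm_l=(2\Omega+1)M-s-2(b_1+z)=E-s-2z.$$

The pattern therefore contains at most $(E+1)(E-s-z)$ items of type 2. Since $b_2\ge E^2$, we must have $s=z=0$.

It follows that $g_l=g+2t_l$ for integers $t_l\ge0$, that $\sum_lt_lm_l=C$, and that type 2 occurs only in narrow stacks. The number of its items is then at most (13), whose last term is at most $2C<g$. Meeting the demand $b_2$ thus requires $\sum_l\lfloor\theta m_l\rfloor\ge N$, and (10) holds.

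All numbers in the three reductions have polynomial length and are computable in polynomial time. □

**Corollary 1** *For $d=2$, problems CS(3) and SP(3) are NP-hard. Unless P = NP, no polynomial algorithm for CS(3) with $d=2$ has an absolute worst-case ratio below 2.*

**Proof** An exact algorithm for either problem, or an algorithm with such a ratio, decides whether one $W\times H$ sheet suffices. □

For $d=1$ the problems are trivial, as a sheet holds $\lfloor W/w_1\rfloor\lfloor H/h_1\rfloor$ items.

## 4 The Gilmore–Gomory Bound

The hardness in Section 3 depends on the demands. One might therefore hope that the pricing problem, and with it the bound (1), remains polynomial for fixed $d$. We show that this holds for two types and, unless P = NP, fails for three.

### 4.1 Two Item Types

Polynomial solvability of the guillotine knapsack problem with two types is not new (see [1, 15]). We give a short proof of the form that is needed in Section 4.2.

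Call a level *plain* if, for some integers $i,j\ge0$, each of its stacks consists either of $i$ items of type 1 or of $j$ items of type 2, and its height is $\max(ih_1,jh_2)$. A pattern made of plain levels has three stages. The largest profit of a plain level with parameters $(i,j)$ is

$$\Phi_W(i,j)=\max\{\pi_1iu_1+\pi_2ju_2:\ w_1u_1+w_2u_2\le W,\ u\in\mathbb Z_+^2\}.\tag{14}$$

Let $\mathcal K_H$ be the convex hull of the points $(x,y)\in\mathbb Z_+^2$ with $h_1x+h_2y\le H$.

**Algorithm HULL**

Follow the outer boundary of $\mathcal K_H$ from $(0,\lfloor H/h_2\rfloor)$ to $(\lfloor H/h_1\rfloor,0)$. For each edge $(i,-j)$, create a plain level with parameters $(i,j)$ that attains (14).

The algorithm is polynomial, because planar integer hulls can be computed in polynomial time (Harvey [8]).

**Theorem 4** *For $d=2$, algorithm HULL produces a pattern whose profit is maximum among all guillotine patterns.*

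**Proof** Take any list of plain levels and sort it by nondecreasing $j/i$. Starting from $(0,\sum j)$, the steps $(i,-j)$ form a lattice path that ends at $(\sum i,0)$. Together with the axes, this path bounds a convex polygon.

The function $h_1x+h_2y$ does not decrease along the steps with $ih_1\ge jh_2$, which come first, and it decreases along the others. Its maximum on the path is therefore $\sum\max(ih_1,jh_2)$, the total height of the levels. Hence the levels fit in the sheet if and only if their polygon lies in $\mathcal K_H$. In particular, HULL produces a feasible pattern.

Formula (14) defines a sublinear function on $\mathbb R^2$, which vanishes when $i,j\le0$. Give each vector $(x,y)$ the length $\Phi_W(x,-y)$. The best profit of the list is then the clockwise perimeter of its polygon. This perimeter is monotone under inclusion of convex polygons: the smaller polygon arises from the larger one by successive straight cuts, and by the triangle inequality no cut increases the perimeter. So HULL is optimal among patterns made of plain levels.

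Let $V(W,H)$ be this optimal value, for arbitrary real $W$ and $H$. Placing two patterns on top of each other gives

$$V(W,H'+H'')\ge V(W,H')+V(W,H'').$$

The path used by HULL does not depend on $W$, and $\Phi_{W'+W''}\ge\Phi_{W'}+\Phi_{W''}$. Hence also

$$V(W'+W'',H)\ge V(W',H)+V(W'',H).$$

Finally, $V(W,H)$ is at least the profit of any single item that fits. By induction on the number of cuts, $V$ bounds the profit of every guillotine pattern. □

**Corollary 2** *For $d=2$ and $3\le k\le\infty$, the bound (1) and a solution of CS($k$) with at most $OPT+1$ sheets can be computed in polynomial time.*

**Proof** HULL solves the pricing problem. An optimal basic solution of (1) has at most two positive components, so rounding it up uses fewer than $L(b)+2\le OPT+2$ sheets. □

For $k=3$, Theorem 3 shows that the extra sheet cannot be avoided unless P = NP.

### 4.2 Three Item Types

**Theorem 5** *Let $3\le k\le\infty$. For three item types in unlimited supply, deciding whether a sheet has a $k$-stage pattern with waste at most a given value is NP-hard. For fixed finite $k$ it is NP-complete.*

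We reduce from exact cover by 3-sets (Garey and Johnson [3]). The whole set system will be stored in the continued fraction of one ratio. Continued fractions were used to store many data in a few numbers by Nguyen and Pak [12], in their work on Presburger arithmetic.

Let the ground set be $\{1,\dots,3q\}$, let the triples be $S_2,\dots,S_n$, with $n\ge2$, and put $S_1=\emptyset$. Let $K$ be the least power of two greater than $9q$, and define

$$R=K^{3q+1},\qquad s_i=1+\sum_{j\in S_i}K^j\quad(i=1,\dots,n),\qquad S=q+\sum_{j=1}^{3q}K^j.$$

An exact cover gives $q$ of the numbers $s_i$ with sum $S$. Conversely, suppose that nonnegative integers $x_i$ satisfy

$$\sum_ix_i\le9q,\qquad\sum_ix_is_i\equiv S\pmod R.\tag{15}$$

No carry occurs in base $K$, so each element is covered exactly once, and an exact cover exists.

Define integers $m_i$ and $e_i$, for $i=0,\dots,n+1$, by

$$m_0=0,\quad m_1=1,\quad m_{i+1}=c_im_i-m_{i-1};\qquad e_{n+1}=0,\quad e_n=1,\quad e_{i-1}=c_ie_i-e_{i+1}.$$

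For $1\le i<n$, choose $c_i\in[R+2,2R+1]$ so that $m_{i+1}\equiv s_{i+1}\pmod R$. This is possible because $m_i\equiv s_i$ is odd, hence invertible modulo $R$. Put $c_n=2R$.

The $m_i$ increase, and the $e_i$ decrease, by a factor of at least $c_i-1$ at each step. Let $P=m_{n+1}$ and $p=e_1$. The recurrences give

$$m_{i+1}e_i-m_ie_{i+1}=P\qquad(i=0,\dots,n),\tag{16}$$

so $e_0=P$. Any two consecutive vectors $v_i=(m_i,e_i)$ form a basis of the lattice generated by $v_0$ and $v_1$, which is

$$\Lambda=\{(m,e)\in\mathbb Z^2:\ e\equiv pm\pmod P\}.$$

**Lemma 3** *Let $m$ and $e$ be positive integers.*

*(i) $P/(3R)\le m_ie_i\le P/R$ for $i=1,\dots,n$.*

*(ii) If $(m,e)\in\Lambda$, then $me\ge P/(3R)$. If in addition $m,e<P$, then $(m,e)$ is a nonnegative integer combination of $v_1,\dots,v_n$.*

*(iii) If $(m,-e)\in\Lambda$, then $me\ge P/3$.*

**Proof** (i) By (16), $P=c_im_ie_i-m_{i-1}e_i-m_ie_{i+1}$. This lies between $(c_i-2)m_ie_i$ and $c_im_ie_i$.

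(ii) The cones spanned by $v_i$ and $v_{i+1}$, for $i=0,\dots,n$, cover the positive quadrant. So $(m,e)$ is a nonnegative integer combination of two consecutive vectors. If $m,e<P$, neither $v_0=(0,P)$ nor $v_{n+1}=(P,0)$ occurs, and the inequality follows from (i). Otherwise the inequality is trivial.

(iii) We may assume $m<P$. Choose $i\in\{1,\dots,n\}$ with $m_i\le m<m_{i+1}$. The determinant of two vectors of $\Lambda$ is a multiple of $P$, so

$$m_ie+me_i\ge P,\qquad m_{i+1}e+me_{i+1}\ge P.$$

The second inequality and (i) give $m_{i+1}e\ge P-P/R$. From (16) and (i) we get $m_{i+1}e_i\le P+P/R$. Hence $e\ge e_i/2$, and the first inequality yields $P\le me+2me$. □

**Proof of Theorem 5** Choose $M\in[P-R,P-1]$ with $M\equiv S\pmod R$. Since $P\ge(2R-1)m_n$, we have $M\ge2m_n\ge\sum_{i=1}^nm_i$. Also $M\ge R$, because $m_n\ge m_2>R$.

The sheet has size

$$W=P(2P-p)-\tfrac12,\qquad H=M(P+p),$$

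and the items are as follows.

| type | width | height |
|---|---|---|
| 1 | $w_1=P$ | $h_1=P+p$ |
| 2 | $w_2=2P-p$ | $h_2=P$ |
| 3 | $w_3=W$ | $h_3=Rh_1$ |

The permitted waste is $Z=3qP^2/R$. Note that $Z\le P^2/4$, and that $w_2\ge3P/2$ because $p=m_1e_1\le P/R$. All numbers have polynomial length.

Suppose that there is an exact cover. For each of its triples $S_i$, form a level of height $m_ih_1$ containing

- $m_i$ stacks of type 2, each with $(m_ih_1-e_i)/P$ items, and
- $((P-m_i)w_2-e_i)/P$ stacks of type 1, each with $m_i$ items.

Both quotients are positive integers, because $v_i\in\Lambda$ and $m_i,e_i<P$. The stacks have total width $Pw_2-e_i\le W$. Those of type 2 fall short of the level height by $e_i$. The waste of the level is thus at most $m_ie_i(h_1+w_2)\le3P^2/R$.

The chosen $m_i$ have a sum that is at most $M$ and congruent to $M$ modulo $R$. Items of type 3 therefore fill the remaining height exactly. This three-stage pattern has waste at most $Z$.

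Conversely, take any guillotine pattern with waste at most $Z$. Its items of type 3 span the sheet and divide the rest into horizontal bands. Each band is a guillotine pattern for types 1 and 2. By Theorem 4, with areas as profits, we can replace each band by nonempty plain levels without increasing the waste.

All heights are now integers, and an empty band of height 1 would waste $W>Z$. Hence the plain levels and the items of type 3 have total height exactly $H$.

Each plain level has height at least $P$. Since $W+\frac12$ is a multiple of both $w_1$ and $w_2$, a level with only one item type leaves a width of at least $P-\frac12$ unused, and wastes more than $Z$.

Consider therefore a level with $u'\ge1$ stacks of $m\ge1$ items of type 1, and $u\ge1$ stacks of $j\ge1$ items of type 2. Put

$$e=mh_1-jh_2,\qquad r=(P-u)w_2-u'P.$$

The unused width is $r-\frac12$. Hence $r\ge1$ and $u<P$, and the unused width is at least $r/2$. Both $(m,e)$ and $(u,r)$ belong to $\Lambda$. The bound on the waste gives $r\le P/2$ and $e<P$. Moreover $e\ne0$: we have $0<m\le M<P$, and $p$ is invertible modulo $P$ because $pm_n\equiv e_n=1$.

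Assume that $e<0$. From $r\le P/2$ and $w_2\ge3P/2$ we get $u'\ge P-u$. The vector $(P-u,-r)$ belongs to $\Lambda$, so Lemma 3(iii) gives $u'r\ge P/3$. It also gives $m|e|\ge P/3$. The level then wastes at least

$$P\Big(\frac{rm}2+u'|e|\Big)\ge P\sqrt{2\,u'r\,m|e|}>\frac{P^2}3>Z,$$

a contradiction.

Thus $e>0$, and the level has height $mh_1$. By Lemma 3(ii), $(m,e)=\sum_{i=1}^ny_iv_i$ with nonnegative integers $y_i$, and $ur\ge P/(3R)$. The level wastes at least

$$P\Big(\frac{rm}2+ue\Big)=P\sum_iy_i\Big(\frac{rm_i}2+ue_i\Big)\ge P\sum_iy_i\sqrt{2\,ur\,m_ie_i}\ge\frac{P^2}{3R}\sum_iy_i.$$

Let $x_i$ be the sum of the coefficients $y_i$ over all plain levels. The total waste is at most $Z$, so $\sum_ix_i\le9q$. The total height is $Mh_1$, so $\sum_ix_im_i\equiv M\pmod R$. Hence (15) holds and an exact cover exists.

Membership in NP for fixed finite $k$ follows from Theorem 1. □

**Corollary 3** *Let $d=3$ and $3\le k\le\infty$. Unless P = NP, the bound (1) cannot be computed in polynomial time, and for no $\varepsilon\in(0,1]$ is there a polynomial algorithm for CS($k$) that uses at most $OPT+O(OPT^{1-\varepsilon})$ sheets.*

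**Proof** Take an instance from Theorem 5, scaled to integers. Let $\Pi\subset\mathbb R^3$ be the convex hull of the item-count vectors of its $k$-stage patterns. It contains the unit simplex and lies in $[0,WH]^3$. Since items can be deleted from a pattern, a vector $b\ge0$ belongs to $\Pi$ if and only if $L(b)\le1$.

Suppose that $L(b)$ can be computed within $2^{-t}$ in time polynomial in $t$ and the input length. This gives a weak membership oracle for $\Pi$. For a convex body with known inner and outer balls, such an oracle permits weak linear optimization in polynomial time [7, Section 4.3]. The maximum item area of a pattern is an integer, so it could be found exactly. By Theorem 5 this implies P = NP.

An algorithm for CS($k$) with the stated guarantee provides such approximations. Let $b\ge0$ be rational, and let $T$ be a positive integer for which $Tb$ is integral. Rounding up a basic solution of (1) shows that

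$$TL(b)\le OPT(Tb)\le TL(b)+3.$$

The number of sheets returned for $Tb$, divided by $T$, therefore differs from $L(b)$ by $O((L(b)+1)T^{-\varepsilon})$. A value of $T$ with polynomially many digits makes this less than $2^{-t}$. □

## 5 Variants and Summary

The hardness results extend to the following variants.

*No trimming.* The patterns constructed for the positive instances consist of stacks of identical items. Theorems 3 and 5 therefore also hold when trimming is forbidden.

*Rotation.* Multiply all widths, including $W$, by a factor that makes every item wider than $H$. No rotated item then fits in the sheet, so both theorems hold when rotation by $90^\circ$ is allowed.

*Free first direction.* The proof of Theorem 5 separates instances with a good three-stage pattern from instances with no good guillotine pattern at all. Theorem 5 and Corollary 3 thus remain valid when the direction of the first cuts may be chosen. The proof of Theorem 3 does need this direction to be prescribed.

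Table 1 collects the results for fixed orientation and horizontal first cuts.

**Table 1:** Complexity for a fixed number $d$ of item types, with binary input. An asterisk marks hardness under Turing reductions.

| stages | types | KP($k$) | bound (1) | CS($k$) |
|---|---|---|---|---|
| $k\ge2$ | $d=1$ | polynomial | polynomial | polynomial |
| $k=2$ | any fixed $d$ | polynomial | polynomial | polynomial |
| $k=3$ | $d=2$ | polynomial | polynomial | NP-hard; $OPT+1$ in polynomial time |
| $4\le k\le\infty$ | $d=2$ | polynomial | polynomial | $OPT+1$ in polynomial time |
| $3\le k\le\infty$ | $d\ge3$ | NP-hard | NP-hard* | NP-hard* even within $OPT+O(OPT^{1-\varepsilon})$ |

One entry is left incomplete: we do not know whether CS($k$) with two item types can be solved exactly in polynomial time when four or more stages are allowed.
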